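# How Far Can Kernel Two-Sample Tests Be Boosted? Local Sufficiency up to Symmetry for a Class of Multivariate Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to increase the power of a kernel two-sample test is to combine maximum mean discrepancy (MMD) estimates from several kernels. We determine how much local power can be gained when the combination rule is unrestricted. We work in a fixed dimension $d\ge2$, with a positive null density that has superexponential tails and satisfies a one-sided curvature bound. Gaussian mixtures and bounded signals in Gaussian noise are examples. We prove that the MMD estimates of anisotropic Gaussian or Laplace kernels are then locally asymptotically sufficient, up to a sign and, for centrally symmetric densities, a reflection. Hence every local power function with these symmetries, including that of the optimal two-sided test for a given direction, can be approximated by aggregating finitely many such estimates. For targets that are themselves kernel tests, a polynomial rule fitted by the multiplier bootstrap suffices. In contrast, under a Gaussian null there are alternatives for which the optimal power is close to one, while all linear and Mahalanobis combinations of translation-invariant kernels have power close to the level. Sufficiency can fail for isotropic kernels and in dimension one. The proof rests on showing that a certain Gaussian entire function has a connected zero set.

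## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from distributions $P$ and $Q$ on $\mathbb R^d$, and consider the two-sample problem
$$H_0:P=Q\quad\text{versus}\quad H_1:P\ne Q. \tag{1.1}$$
The MMD test of Gretton et al. [14] is consistent against all fixed alternatives when its kernel is characteristic. Its power, however, depends strongly on the kernel, and many procedures therefore use several kernels at once. These include linear combinations [15], maximum-type rules [13, 24], soft maxima [4], and the Mahalanobis statistic of Chatterjee and Bhattacharya [9], which was developed further in [26]. Optimality results for kernel tests are mostly stated in terms of minimax separation rates [17, 22, 24].

Chatterjee and Bhattacharya introduced a finer way to compare aggregation rules. They found the joint limit of finitely many MMD estimates, under the null and under contiguous alternatives, in terms of Wiener–Itô integrals. (See [7] for approximations with a growing number of statistics.) This gives the local power of any given rule, and it raises the question of which local power functions can be obtained by *some* rule.

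There is an apparent obstruction. For a translation-invariant kernel, the limiting MMD estimate is a weighted integral of the squared modulus of the empirical characteristic process. The Fourier phases are discarded before aggregation begins. In this paper we show that, for $d\ge2$ and null densities satisfying Assumption 2.1, the loss consists only of a sign and possibly a reflection. The results are as follows.

- *Asymptotic Sufficiency*: Take Gaussian or Laplace kernels whose bandwidth matrices are dense in some open set, however small. Their limiting MMD estimates determine the whole limiting empirical process up to these symmetries (Section 3).

- *Attainable Local Power*: The symmetrized local power function of any sequence of tests can be approximated, uniformly on bounded sets of alternatives, using a finite number of these kernels that does not depend on the sample size. In particular, aggregation comes arbitrarily close to the two-sided Neyman–Pearson envelope in any direction compatible with the symmetries (Section 4).

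- *Data-Driven Rules*: When the target is itself a kernel test with these symmetries, such as a two-sided score test with a bounded score, a polynomial rule can be fitted and calibrated by the multiplier bootstrap (Section 5).

We also show that three features of these results cannot be dropped. Linear and Mahalanobis rules can be almost powerless where the envelope is almost one, however many translation-invariant kernels they use (Section 6). Isotropic kernels need not be sufficient, and sufficiency can fail when $d=1$ (Section 7).

Recovering phases from moduli is the Fourier phase retrieval problem, surveyed in [16]. In one dimension uniqueness fails because zeros of the transform can be flipped [1]. Generic multidimensional arrays avoid this because generic multivariate polynomials are irreducible [6, 12, 19], and irreducibility plays the same role for compactly supported objects [3]. We use this classical reduction. Our object, however, is a Gaussian noise with unbounded support, and the main work is to prove that its transform is irreducible.

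## 2. Kernel Maximum Mean Discrepancy and General Aggregation Rules

We describe the local asymptotic framework in Section 2.1, and the tests and assumptions in Section 2.2. Throughout, $d$ and $\alpha\in(0,1)$ are fixed, $N=m+n\to\infty$, and $m/N\to\rho\in(0,1)$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

### 2.1. MMD Estimates Under Local Alternatives

For a bounded symmetric kernel $K$, the rescaled unbiased MMD estimate is
$$G_N(K)=\frac{mn}{N}\left\{\frac{\sum_{i\ne j}K(X_i,X_j)}{m(m-1)}+\frac{\sum_{i\ne j}K(Y_i,Y_j)}{n(n-1)}-\frac{2\sum_{i,j}K(X_i,Y_j)}{mn}\right\}.$$

Fix a null distribution $P$, and let $\mathcal H$ be the space of real mean-zero functions in $L^2(P)$. Let $Z$ be the isonormal Gaussian process on $\mathcal H$. We put $Z(f)=Z(f-\int f\,dP)$ for $f\in L^2(P)$ and extend $Z$ complex-linearly. It is the null limit of
$$Z_N(f)=\sqrt{\frac{mn}{N}}\Big(\frac1n\sum_jf(Y_j)-\frac1m\sum_if(X_i)\Big).$$
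Let $K^\circ$ be $K$ centered under $P$ in each argument. We view it as a Hilbert–Schmidt operator on $\mathcal H$, with eigenpairs $(\lambda_s,\phi_s)$. Writing $I_k$ for the $k$-fold Wiener–Itô integral, set
$$G(K)=I_2(K^\circ)=\sum_s\lambda_s\big(Z(\phi_s)^2-1\big).$$

A *local alternative* is a sequence of pairs $(P_N,Q_N)$ with scores $h_1,h_2\in\mathcal H$. This means that
$$\int\big[\sqrt N(\sqrt{dP_N}-\sqrt{dP})-\tfrac12h_1\sqrt{dP}\big]^2\to0,$$
and likewise for $Q_N$ and $h_2$. The contamination alternatives of [9] are of this form. The *parameter* of the alternative is $\theta=\sqrt{\rho(1-\rho)}\,(h_2-h_1)$.

We call the alternative *balanced* if $\rho h_1+(1-\rho)h_2=0$. Every $\theta\in\mathcal H$ arises from a balanced alternative. We evaluate general tests at balanced alternatives, so that they gain nothing by detecting a change in the pooled distribution.

Let $\mathbb P_\theta$ have density $L_\theta=\exp(Z(\theta)-\|\theta\|^2/2)$ with respect to the law $\mathbb P_0$ of $Z$. Expectations without a subscript refer to $\mathbb P_0$. The next lemma is a standard combination of the argument for [9, Theorems 3.1 and 5.1] with Le Cam's theory [25]. A proof is included in Appendix C.

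**Lemma 2.1.**

(a) *Let $K_1,\dots,K_r$ be bounded symmetric kernels. Under a local alternative with parameter $\theta$, the vector $(G_N(K_a))_{a\le r}$ converges in law to $(G(K_a))_{a\le r}$ under $\mathbb P_\theta$.*

(b) *For every sequence of tests there are a subsequence and a test $\psi(Z)\in[0,1]$ such that, along the subsequence, the power at every balanced local alternative converges to $\mathbb E_\theta\psi(Z)$.*

### 2.2. Aggregating Multiple Kernels

An *aggregated test* rejects with probability $\Psi(G_N(K_1),\dots,G_N(K_r))$. Here $\Psi:\mathbb R^r\to[0,1]$ is Borel and is almost surely continuous at $\mathbf G_r=(G(K_a))_{a\le r}$. By Lemma 2.1, its limiting power at any local alternative, balanced or not, is $\mathbb E_\theta\Psi(\mathbf G_r)$.

**Assumption 2.1.** $P$ has a density $p=e^{-V-U}$ on $\mathbb R^d$, where $U$ is bounded and measurable and $V\in C^2(\mathbb R^d)$. There are constants $c,C>0$, $\gamma>1$ and $0\le\kappa<2(\gamma-1)$ such that
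$$V(x)\ge c|x|^\gamma-C,\qquad\nabla^2V(x)\preceq C\langle x\rangle^\kappa I\qquad(x\in\mathbb R^d).$$

No convexity is required. The assumption holds with $\gamma=2$ and $\kappa=0$ for finite mixtures of nondegenerate Gaussians, and for any sub-Gaussian vector observed in independent nondegenerate Gaussian noise. Indeed, in these cases $-\nabla^2\log p$ is an average of precision matrices minus a covariance matrix. It also holds for $p\propto e^{-\langle x\rangle^\gamma}$ with any $\gamma>1$. It excludes bounded support, and tails that are exponential or heavier.

**Assumption 2.2.** The matrices $M_1,M_2,\dots$ are distinct, and dense in a nonempty open set of positive definite $d\times d$ matrices. Either $K_a(x,x')=e^{-|M_a^{1/2}(x-x')|^2}$ for all $a$, or $K_a(x,x')=e^{-|M_a^{1/2}(x-x')|}$ for all $a$.

Finally we define the symmetries. Call $P$ *centrally symmetric* if it is invariant under $x\mapsto x_0-x$ for some $x_0$, which is then twice the mean. In that case let $\mathcal Rf(x)=f(x_0-x)$ and $\Gamma=\{\pm I,\pm\mathcal R\}$. Otherwise let $\Gamma=\{\pm I\}$. The group $\Gamma$ acts on $\mathcal H$, and on $Z$ by $(gZ)(f)=Z(gf)$. For a symmetric translation-invariant kernel $K$, the variable $G(K)$ is $\Gamma$-invariant.

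## 3. Asymptotic Sufficiency

Our main result says that $\Gamma$ accounts for everything that the MMD estimates lose.

**Theorem 3.1.** *Suppose $d\ge2$ and Assumptions 2.1 and 2.2 hold. A measurable function of $Z$ is almost surely equal to a measurable function of $(G(K_a))_{a\ge1}$ if and only if it is almost surely $\Gamma$-invariant.*

Thus, if $P$ is not centrally symmetric, the MMD estimates determine $Z$ up to one global sign.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, every square-integrable $\Gamma$-invariant function of $Z$ is an $L^2$ limit of polynomials in finitely many of the $G(K_a)$.*

The proofs are given in Appendix B. They use the Gaussian entire function
$$F(w)=Z(x\mapsto e^{w\cdot x}),\qquad w\in\mathbb C^d, \tag{3.1}$$
where $w\cdot x=\sum_jw_jx_j$. Suppose $K(x,x')=\int\cos(\xi\cdot(x-x'))\,d\Lambda_K(\xi)$ for a finite measure $\Lambda_K$. Expanding the cosine and applying the bounded linear map $I_2$ gives
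$$G(K)=\int\big(|F(i\xi)|^2-\mathbb E|F(i\xi)|^2\big)\,d\Lambda_K(\xi). \tag{3.2}$$
Since $|F(i\xi)|^2=F(i\xi)F(-i\xi)$, the task is to recover $F$ from the product $F(w)F(-w)$. The following theorem, proved in Appendix A, prevents factors from being exchanged between the two terms.

**Theorem 3.2.** *Suppose $d\ge2$ and Assumption 2.1 holds. Almost surely, $\nabla F$ does not vanish on $\{F=0\}$, and $\{F=0\}$ is a connected complex submanifold of $\mathbb C^d$.*

**Remark 3.1.** The proof adapts the classical argument that derives connectedness of an ample divisor from a vanishing theorem [18, Corollary III.7.9]. In place of compactness we use a quantitative transversality bound in the spirit of Donaldson [11]. We obtain that bound by a negative-moment argument of the kind used by Nazarov and Sodin [23].

## 4. Local Asymptotic Power

We can now describe the closure of the set of local power functions of aggregated tests.

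**Theorem 4.1.** *Suppose $d\ge2$ and Assumptions 2.1 and 2.2 hold. Consider any sequence of tests whose power at every balanced local alternative converges to a limit $\beta(\theta)$, with $\beta(0)\le\alpha$. Let $\bar\beta(\theta)=|\Gamma|^{-1}\sum_{g\in\Gamma}\beta(g\theta)$. For every $\varepsilon,R>0$ there are a finite $r$ and a continuous $\Psi:\mathbb R^r\to[0,1]$ such that*
$$\mathbb E_0\Psi(\mathbf G_r)\le\alpha,\qquad\sup_{\|\theta\|\le R}\big|\mathbb E_\theta\Psi(\mathbf G_r)-\bar\beta(\theta)\big|\le\varepsilon.$$
*Conversely, every aggregated test based on these kernels has a $\Gamma$-invariant limiting power function.*

The competing tests may use the entire data and may know $P$. By Lemma 2.1(b), the limit $\beta$ always exists along a subsequence.

Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of $\mathcal N(0,1)$, and let $\pi_\alpha(t)=\mathbb P(|\mathcal N(t,1)|>z_{\alpha/2})$.

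**Corollary 4.1 (Power envelope).** *Under the assumptions of Theorem 4.1, let $\theta\ne0$. If $P$ is centrally symmetric, assume also that $\mathcal R\theta=\pm\theta$. The supremum of the limiting power at $\theta$ over aggregated tests of asymptotic level $\alpha$ at $P$ is $\pi_\alpha(\|\theta\|)$. This is also the maximum of $\frac12\{\beta(\theta)+\beta(-\theta)\}$ over all sequences of tests as in Theorem 4.1.*

The proofs are given in Appendix C.

**Remark 4.1.** The sequence of kernels is the same for all $P$ and all targets, but $r$ and $\Psi$ depend on both. Dependence on the target is unavoidable, since no test is close to the envelope in every direction [21]. We obtain no bound on $r$.

## 5. Polynomial Aggregation Using the Gaussian Multiplier Bootstrap

In this section the rule is fitted from the data. The target is the MMD test with a bounded measurable positive semidefinite kernel $H$, which need not be translation invariant. The choice $H(x,x')=h(x)h(x')$ gives the two-sided score test for a bounded score $h$.

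We use the bootstrap of [9]. Let $\mathbf C=I-m^{-1}\mathbf 1\mathbf 1^\top$ and $\hat K=m^{-1}\mathbf C\,(K(X_i,X_j))_{i,j\le m}\,\mathbf C$. Define
$$G^*(K)=\zeta^\top\hat K\zeta-\operatorname{tr}\hat K,\qquad\zeta\sim\mathcal N_m(0,I),$$
with the same $\zeta$, independent of the data, for all kernels. Write $\mathbb E^*$ for expectation over $\zeta$, and $\mathbf G_r^*=(G^*(K_a))_{a\le r}$.

Let $\mathbf v(\cdot)$ be the vector of monomials of degree at most $D$ in $r$ variables. For $\lambda>0$, regress the bootstrap target on these monomials:
$$\hat{\boldsymbol\eta}=\big(\mathbb E^*[\mathbf v(\mathbf G_r^*)\mathbf v(\mathbf G_r^*)^\top]+\lambda I\big)^{-1}\mathbb E^*[\mathbf v(\mathbf G_r^*)G^*(H)].$$
With $\hat q$ the conditional $(1-\alpha)$-quantile of $\hat{\boldsymbol\eta}^\top\mathbf v(\mathbf G_r^*)$, the test is
$$\phi_N=\mathbf 1\big\{\hat{\boldsymbol\eta}^\top\mathbf v\big(G_N(K_1),\dots,G_N(K_r)\big)>\hat q\big\}. \tag{5.1}$$

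**Theorem 5.1.** *Suppose Assumption 2.2 holds, $P$ has a density, and $H^\circ\ne0$.*

(a) *For all $r,D\ge1$ and $\lambda>0$, the test (5.1) has asymptotic level exactly $\alpha$, and it has a limiting local power function $\beta_{r,D,\lambda}$.*

(b) *Suppose also that $d\ge2$, Assumption 2.1 holds, and $G(H)$ is $\Gamma$-invariant. (The last condition is automatic unless $P$ is centrally symmetric.) Let $\beta_H$ be the limiting power of the level $\alpha$ MMD test with kernel $H$. Then, for every $R>0$,*
$$\lim_{r\to\infty}\limsup_{D\to\infty}\limsup_{\lambda\downarrow0}\sup_{\|\theta\|\le R}|\beta_{r,D,\lambda}(\theta)-\beta_H(\theta)|=0.$$

The proof is given in Appendix D.

## 6. Broader Scope I: Limits of Linear and Mahalanobis Aggregation

The limit of the Mahalanobis statistic of [9], with or without a ridge, is a positive semidefinite quadratic form in $\mathbf G_r$. Such rules can miss the envelope by almost the largest possible margin. Let $\mathsf h_k$ be the orthonormal Hermite polynomial of degree $k$.

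**Theorem 6.1.** *Let $P=\mathcal N_d(0,I)$, $t>0$, $k\ge1$ and $\theta_k(x)=t\,\mathsf h_k(x_1)$. Let $K_1,\dots,K_r$ be any bounded symmetric translation-invariant kernels. Let $T$ be a linear form, or a positive semidefinite quadratic form, in $\mathbf G_r$ that is not almost surely zero. Then*
$$\sup_{q\in\mathbb R}|\mathbb P_{\theta_k}(T>q)-\mathbb P_0(T>q)|\le Ck^{-1/40},$$
*where $C$ depends only on $d$ and $t$.*

The proof is given in Appendix E. Note that $\|\theta_k\|=t$ and $\mathcal R\theta_k=\pm\theta_k$. Choosing first $t$ and then $k$ large, and applying Corollary 4.1, gives the following.

**Corollary 6.1.** *Let $d\ge2$, $P=\mathcal N_d(0,I)$ and $\varepsilon>0$. There is a local alternative at which every level $\alpha$ test $\mathbf 1\{T>q\}$ as in Theorem 6.1 has limiting power at most $\alpha+\varepsilon$, while some level $\alpha$ aggregation of finitely many anisotropic Gaussian kernels has limiting power at least $1-\varepsilon$.*

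## 7. Broader Scope II: Isotropic Kernels and Univariate Data

Neither the matrix bandwidths nor the condition $d\ge2$ can be removed from Theorem 3.1 or Corollary 4.1.

**Proposition 7.1.** *Let $d\ge2$, $P=\mathcal N_d(0,I)$ and $\theta(x)=tx_1$ with $t>0$. Every level $\alpha$ aggregated test based on kernels that depend only on $|x-x'|$ has limiting power at most $\mathbb P(\chi^2_d(t^2)>\chi^2_{d,1-\alpha})$. This is strictly less than $\pi_\alpha(t)$.*

**Proposition 7.2.** *Let $d=1$ and $p(x)\propto e^{-x^4}$, so that Assumption 2.1 holds. Let $\theta$ be a nonzero multiple of $x^2-\int x^2dP$. Over all level $\alpha$ aggregated tests based on continuous positive semidefinite translation-invariant kernels, the supremum of the limiting power at $\theta$ is strictly less than $\pi_\alpha(\|\theta\|)$.*

Both are proved in Appendix F.

## References

1. E. J. Akutowicz. On the determination of the phase of a Fourier integral, I. *Trans. Amer. Math. Soc.* 83, 1956.
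2. A. Andreotti and E. Vesentini. Carleman estimates for the Laplace–Beltrami equation on complex manifolds. *Publ. Math. IHÉS* 25, 1965.
3. R. Barakat and G. Newsam. Necessary conditions for a unique solution to two-dimensional phase recovery. *J. Math. Phys.* 25, 1984.
4. F. Biggs, A. Schrab and A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.
5. V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
6. Yu. M. Bruck and L. G. Sodin. On the ambiguity of the image reconstruction problem. *Opt. Commun.* 30, 1979.
7. L. Cai and Q. Hu. Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
8. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
9. A. Chatterjee and B. B. Bhattacharya. Boosting the power of kernel two-sample tests. arXiv:2302.10687.
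10. J.-P. Demailly. *Complex Analytic and Differential Geometry*. Online book, 2012.
11. S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44, 1996.
12. A. Fannjiang. Absolute uniqueness of phase retrieval with random illumination. *Inverse Problems* 28, 2012.
13. M. Fromont, B. Laurent and P. Reynaud-Bouret. The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Ann. Statist.* 41, 2013.
14. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.* 13, 2012.
15. A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. *NeurIPS*, 2012.
16. P. Grohs, S. Koppensteiner and M. Rathmair. Phase retrieval: uniqueness and stability. *SIAM Rev.* 62, 2020.
17. O. Hagrass and B. K. Sriperumbudur. Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.
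18. R. Hartshorne. *Algebraic Geometry*. Springer, 1977.
19. M. H. Hayes and J. H. McClellan. Reducible polynomials in more than one variable. *Proc. IEEE* 70, 1982.
20. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
21. A. Janssen. Global power functions of goodness of fit tests. *Ann. Statist.* 28, 2000.
22. T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.
23. F. Nazarov and M. Sodin. Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions. *J. Math. Phys. Anal. Geom.* 12, 2016.
24. A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24, 2023.
25. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
26. Z. Zhou et al. DUAL: Learning diverse kernels for aggregated two-sample and independence testing. *NeurIPS*, 2025.

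## Appendix A. Proof of Theorem 3.2

Write $w=y+i\xi$ with $y,\xi\in\mathbb R^d$. Since $P$ has all exponential moments, the series $\sum_{\mathbf i}w^{\mathbf i}Z(x^{\mathbf i})/\mathbf i!$ over multi-indices converges locally uniformly, almost surely. It is an entire version of (3.1), with $F(0)=0$ and $F(\bar w)=\overline{F(w)}$.

Put $\nu=1/(\gamma-1)$ and $\tau=\kappa\nu<2$. Define
$$\Phi(w)=\Phi(y)=\tfrac12\log\int e^{2y\cdot x-V(x)}dx,\qquad q_y(x)=e^{2y\cdot x-V(x)-2\Phi(y)}.$$
Call an entire function $f$ *regular* if, for some constants $C,A$ and all $w$,
$$|f|+|\nabla f|+|\nabla^2f|\le C\langle w\rangle^Ae^{\Phi},\qquad|f|+|\nabla f|\ge C^{-1}\langle w\rangle^{-A}e^{\Phi}. \tag{A.1}$$
After some estimates on $\Phi$, we show that $F$ is almost surely regular, and then that regular functions have connected zero sets. Unless stated otherwise, the constants $c,C,A$ do not depend on $w$ and may change between occurrences. In almost sure statements, $c$ and $C$ may be random.

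### A.1. The Tilted Densities

**Lemma A.1.** *Under Assumption 2.1 the following hold.*

(a) *$\int\langle x\rangle^kq_y\le C_k\langle y\rangle^{k\nu}$ for all $k\ge0$. In particular, $|\nabla\Phi|\le C\langle y\rangle^\nu$.*

(b) *There is a point $x_y$ with $|x_y|\le C\langle y\rangle^\nu$ such that $q_y\ge c\langle y\rangle^{-d\nu}$ on the ball $B_y$ of radius $1/\langle y\rangle$ about $x_y$.*

(c) *The complex Hessian of $\Phi$ is at least $c_0\langle w\rangle^{-\tau}I$, for some $c_0>0$.*

*Proof.* Restricting the integral to the unit ball gives $\Phi(y)\ge-C\langle y\rangle$. Let $T=C_1\langle y\rangle^\nu$. For all large $C_1$, the lower bound on $V$ gives $q_y(x)\le e^{-c|x|^\gamma}$ on $|x|\ge T$, with $c$ independent of $C_1$. Since $\nabla\Phi=\int xq_y$, this proves (a).

For large $C_1$ the ball $|x|\le T$ has $q_y$-mass at least $1/2$. Hence $q_y$ attains its global maximum at a point $x_y$ of that ball, and $q_y(x_y)\ge cT^{-d}$. The gradient of $\log q_y$ vanishes at $x_y$. The Hessian bound therefore gives $q_y(x_y+u)\ge q_y(x_y)e^{-C\langle y\rangle^\tau|u|^2}$ for $|u|\le1$, which proves (b).

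For (c), let $v$ be a real unit vector, and let $\sigma^2$ be the variance of $v\cdot x$ under $q_y$. For $0<s\le1$ we have $V(x+sv)+V(x-sv)-2V(x)\le Cs^2\langle x\rangle^\kappa$. By Jensen's inequality and (a),
$$\int\sqrt{q_y(x+sv)q_y(x-sv)}\,dx\ge\exp(-Cs^2\langle y\rangle^\tau).$$
Split $\mathbb R^d$ by the hyperplane normal to $v$ through the mean of $q_y$. By Chebyshev's inequality, on each side one of the two translates has mass at most $\sigma^2/s^2$. By Cauchy–Schwarz the integral is thus at most $2\sigma/s$. Taking $s=\langle y\rangle^{-\tau/2}$ gives $\sigma^2\ge c\langle y\rangle^{-\tau}$. The complex Hessian of $\Phi$ is half the covariance matrix of $q_y$, so (c) follows. ∎

### A.2. Quantitative Transversality

**Lemma A.2.** *Under Assumption 2.1, $F$ is almost surely regular.*

*Proof. Step 1: upper bound.* Since $\mathbb E|F(w)|^2\le Ce^{2\Phi(w)}$, almost surely
$$\int_{\mathbb C^d}|F|^2e^{-2\Phi}\langle w\rangle^{-2d-1}<\infty.$$
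By Lemma A.1(a), $\Phi$ varies by $O(1)$ on the ball of radius $\langle w\rangle^{-\nu}$ about $w$. The mean value inequality and Cauchy's estimates on this ball give the first bound in (A.1). Consequently the real differential of the normalized jet $J=e^{-\Phi}(F,\nabla F)$ satisfies
$$|dJ(w)|\le C\langle w\rangle^A. \tag{A.2}$$

*Step 2: nondegeneracy of $J$.* We treat two domains.

- On $\mathcal D_1=\mathbb R^d\setminus\{0\}$, regard $J(w)$ as a Gaussian vector in $\mathbb R^{d+1}$. Put $t(w)=\min(1,|y|)$ and $v=y/|y|$.
- On $\mathcal D_2=\mathbb C^d\setminus\mathbb R^d$, regard $J(w)$ as a Gaussian vector in $\mathbb R^{2d+2}$. Put $t(w)=\min(1,|\xi|)$ and $v=\xi/|\xi|$.

We claim that in both cases
$$\operatorname{Cov}J(w)\succeq c\,t(w)^{12}\langle w\rangle^{-A}I. \tag{A.3}$$

A unit linear functional of $J(w)$ has the form $e^{-\Phi}Z(u)$, where $u(x)=\operatorname{Re}(\ell(x)e^{w\cdot x})-u_0$. Here $\ell$ is an affine function whose coefficient vector has norm $\|\ell\|=1$, and $\ell$ is real in the first case. The constant $u_0$ is chosen so that $\int u\,dP=0$. By Lemma A.1(b),
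$$\operatorname{Var}(e^{-\Phi}Z(u))\ge c\langle y\rangle^{-d\nu}\int_{B_y}u^2e^{-2y\cdot x}dx. \tag{A.4}$$

Let $\mathcal L=\partial_v$ in the first case and $\mathcal L=2\partial_v(\partial_v-v\cdot\bar w)^2$ in the second. In both cases $\mathcal L$ annihilates constants, and in the second it also annihilates $\bar\ell e^{\bar w\cdot x}$. Hence $\mathcal Lu=\tilde\ell e^{w\cdot x}$, where
$$\tilde\ell=(|y|+\partial_v)\ell\quad\text{or}\quad\tilde\ell=(v\cdot w+\partial_v)(2i|\xi|+\partial_v)^2\ell,$$
respectively. On affine functions, $(z+\partial_v)^{-1}=z^{-1}-z^{-2}\partial_v$. Therefore $\|\tilde\ell\|\ge t(w)^6/8$.

Fix a nonzero smooth function $\chi_0\ge0$ supported in the open unit ball, and let $\chi_y(x)=\chi_0(\langle y\rangle(x-x_y))$. Integration by parts, with $\mathcal L^\top$ the formal transpose, gives
$$\int\chi_y|\tilde\ell|^2=\int u\,\mathcal L^\top\big(\chi_y\overline{\tilde\ell}\,e^{-w\cdot x}\big).$$
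The center and inverse radius of $B_y$ are polynomially bounded in $\langle y\rangle$. So the left side is at least $c\langle w\rangle^{-A}\|\tilde\ell\|^2$. The factor multiplying $u$ on the right is supported in $B_y$ and has modulus at most $C\langle w\rangle^A\|\tilde\ell\|e^{-y\cdot x}$. By Cauchy–Schwarz, the integral in (A.4) is at least $c\langle w\rangle^{-A}\|\tilde\ell\|^2$. This proves (A.3).

*Step 3: lower bound away from the degenerate sets.* Let $k$ be the real dimension of $\mathcal D_j$, and let $\omega(w)=t(w)/\langle w\rangle$. The vector $J(w)$ has at least $k+1$ coordinates, so (A.3) gives $\mathbb E|J(w)|^{-k-1/2}\le C\omega(w)^{-A}$. Thus, for a large constant $A'$, almost surely
$$\int_{\mathcal D_j}|J|^{-k-1/2}\omega^{A'}<\infty. \tag{A.5}$$
Suppose $|J(w)|\le\delta$ for some $\delta\in(0,1]$. By (A.2), there is a ball in $\mathcal D_j$ about $w$, of radius $c\delta\omega(w)^A$, on which $|J|\le2\delta$ and $\omega\ge c\omega(w)$. This ball contributes at least $c\delta^{-1/2}\omega(w)^{A'+kA}$ to (A.5). Hence $\delta$ is bounded below by a multiple of a power of $\omega(w)$, that is,
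$$|J(w)|\ge c\,\omega(w)^A\qquad\text{on }\mathcal D_1\cup\mathcal D_2. \tag{A.6}$$

*Step 4: removing the factor $t(w)$.* Almost surely $\nabla F(0)=(Z(x_j))_{j\le d}\ne0$, so $|J|$ is bounded below near $0$. With (A.6), this gives $|J(y)|\ge c\langle y\rangle^{-A}$ on all of $\mathbb R^d$. By (A.2), the same bound, with $c/2$, holds at $y+i\xi$ whenever $|\xi|\le c'\langle y\rangle^{-A''}$, for suitable $c'$ and $A''$. At all remaining points, (A.6) gives $|J(w)|\ge c\langle w\rangle^{-A}$. This is the second bound in (A.1). ∎

### A.3. Zero Sets of Regular Functions

Let $f$ be regular, and fix $C$ and $A\ge\nu$ as in (A.1). For a small $\epsilon\in(0,1)$ define
$$\mu(w)=\frac{e^{\Phi(w)}}{2C\langle w\rangle^A},\qquad\varrho(w)=\epsilon\langle w\rangle^{-2A},\qquad\eta=\frac{\mu\varrho}8,\qquad\mathcal U=\{|f|<\eta\}.$$
The function $\Phi$ varies by $O(1)$ on the ball of radius $\varrho(w)$ about $w$. So (A.1) allows us to fix $\epsilon$ such that, for all $w\in\mathcal U$,
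$$|\nabla f(w)|\ge\mu(w),\qquad|\nabla f(z)-\nabla f(w)|\le\mu(w)/2\quad\text{when }|z-w|\le\varrho(w). \tag{A.7}$$

**Lemma A.3.** *For every entire function $g$ and every $w$,*
$$|g(w)|\le\eta(w)^{-1}\max_{|z-w|\le\varrho(w)}|g(z)f(z)|.$$

*Proof.* This is immediate if $w\notin\mathcal U$. Otherwise let $v=\overline{\nabla f(w)}/|\nabla f(w)|$. For complex $s$ with $|s|=\varrho(w)$, (A.7) gives $|f(w+sv)|\ge\mu\varrho-\mu\varrho/2-\eta\ge\eta$, with all quantities evaluated at $w$. Apply the maximum principle to $s\mapsto g(w+sv)$. ∎

We use the following case of the $L^2$ existence theorem on complete Kähler manifolds ([2]; [10, Chapter VIII, Theorem 4.5]).

**Fact A.1.** *Let $d\ge2$. Let $W$ be a smooth real function on $\mathbb C^d$ whose complex Hessian is at least $c_0\langle w\rangle^{-\tau}I$. If $\varphi$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\varphi|^2\langle w\rangle^\tau e^W<\infty$, then $\bar\partial u=\varphi$ has a distributional solution with $\int|u|^2e^W<\infty$.*

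Note that the weight is $e^{+W}$. The cited theorem is applied to the trivial line bundle with this metric, over Euclidean $\mathbb C^d$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of the complex Hessian of $W$, the curvature operator on $(0,1)$-forms has eigenvalues proportional to $\sum_{j\ne k}\lambda_j\ge(d-1)c_0\langle w\rangle^{-\tau}$. This is where $d\ge2$ is needed.

**Proposition A.1.** *If $d\ge2$ and $f$ is regular, then $S=\{f=0\}$ is connected.*

*Proof.* Suppose $S$ is the disjoint union of nonempty closed sets $S_1$ and $S_2$. We construct a polynomial that separates them, and then show that no such polynomial exists.

*Step 1: a smooth separating function.* For $w\in\mathcal U$, solve
$$\dot z=-f(w)\,\overline{\nabla f(z)}/|\nabla f(z)|^2,\qquad z(0)=w.$$
By (A.7), the speed is at most $\varrho(w)/4$ as long as $|z-w|\le\varrho(w)$. Hence the solution exists on $[0,1]$, and $f(z(s))=(1-s)f(w)$. The map $w\mapsto z(1)$ is a continuous retraction of $\mathcal U$ onto $S$. The preimages $\mathcal U_1,\mathcal U_2$ of $S_1,S_2$ are therefore disjoint open sets with union $\mathcal U$.

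Choose a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Set $\chi=\vartheta(|f|^2/\eta^2)$ on $\mathcal U_1$, and $\chi=0$ elsewhere. The boundary of $\mathcal U_1$ lies outside $\mathcal U$, so $\chi$ is smooth. It equals $1$ near $S_1$ and $0$ near $S_2$.

By (A.1) and Lemma A.1(a), $|\bar\partial\chi|$ is polynomially bounded, and $|f|\ge\eta/2$ on its support. Thus $\varphi=\bar\partial\chi/f$, taken to be zero near $S$, is a smooth $\bar\partial$-closed form with $|\varphi|\le C'\langle w\rangle^{A'}e^{-\Phi}$.

*Step 2: a separating polynomial.* Let
$$W=2\Phi-M\log(R^2+|w|^2),\qquad R\ge1.$$
First choose $M>A'+d+1$, so that $\int|\varphi|^2\langle w\rangle^\tau e^W<\infty$. The complex Hessian of the subtracted term is at most
$$\frac{M}{R^2+|w|^2}I\preceq MR^{\tau-2}\langle w\rangle^{-\tau}I.$$
Since $\tau<2$, we can choose $R$ with $MR^{\tau-2}\le c_0$. By Lemma A.1(c), Fact A.1 applies and gives a solution $u$.

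The function $g=\chi-fu$ satisfies $\bar\partial g=0$, so it is entire. By (A.1), $\int|g|^2\langle w\rangle^{-2M-2A}<\infty$, so $g$ is a polynomial. Near $S$ we have $\varphi=0$, so $u$ is holomorphic there and $g=\chi$ on $S$. Therefore $g=1$ on $S_1$ and $g=0$ on $S_2$.

*Step 3: contradiction.* The polynomial $g(1-g)$ is nonzero and vanishes on $S$. Since $\nabla f\ne0$ on $S$, the quotient $h=g(1-g)/f$ is entire and nonzero. Lemma A.3 gives
$$\log|h|+\Phi\le C'\log\langle w\rangle+C'.$$
Restrict to a complex line through $0$ on which $h\not\equiv0$. The left side is subharmonic there, and Jensen's formula together with this upper bound shows that its Riesz mass is finite. But by Lemma A.1(c) its Laplacian is at least $4c_0\langle w\rangle^{-\tau}$, which has infinite integral over the plane. This is a contradiction. ∎

Lemma A.2 and Proposition A.1 prove Theorem 3.2.

## Appendix B. Proofs of Theorem 3.1 and Corollary 3.1

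The first lemma recovers the Fourier modulus from the MMD estimates. The second recovers $F$ from the modulus up to a sign and a reflection. The third will show that the reflection must preserve $P$.

**Lemma B.1.** *Suppose Assumption 2.2 holds. Let $S$ be a continuous even function on $\mathbb R^d$ with $\int|S|\langle\xi\rangle^{-d-1}<\infty$. If $\int S\,d\Lambda_{K_a}=0$ for all $a$, then $S=0$.*

*Proof.* The density of $\Lambda_{K_a}$ is proportional to $s(\xi^\top M_a^{-1}\xi)$. Here $s(t)=e^{-t/4}$ in the Gaussian case and $s(t)=(1+t)^{-(d+1)/2}$ in the Laplace case. By continuity, $\int S(\xi)s(\xi^\top B\xi)d\xi=0$ for all $B$ in an open set of positive definite matrices. Differentiating $k$ times at one such $B$ gives
$$\int S(\xi)\,\xi^{\mathbf i}\,s^{(k)}(\xi^\top B\xi)\,d\xi=0\qquad(|\mathbf i|=2k).$$

Consider the symmetric finite signed measure $S(\xi)s(\xi^\top B\xi)d\xi$. In the Gaussian case all its moments vanish and its total variation has exponential moments, so it is zero. In the Laplace case, push it forward by the odd, bounded, injective map $\xi\mapsto\xi/\sqrt{1+\xi^\top B\xi}$. All moments of the image vanish, so again the measure is zero. ∎

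**Lemma B.2.** *Let $d\ge2$, and let $f_1,f_2$ be regular with $f_2(0)=0$. Suppose $f_1(w)f_1(-w)=f_2(w)f_2(-w)$ for all $w$. Then either $f_2=\pm f_1$, or $f_2(w)=\pm e^{b\cdot w}f_1(-w)$ for some $b\in\mathbb R^d$.*

*Proof.* By Proposition A.1, $\{f_2=0\}$ is a nonempty connected complex manifold. The product $f_1(w)f_1(-w)$ vanishes on it, so one of the two factors vanishes identically there. Let $g$ be that factor divided by $f_2$. Then $g$ is entire and $g(w)g(-w)=1$.

If $g=f_1/f_2$, then Lemma A.3, applied with $f=f_2$, shows that $g$ grows polynomially. A polynomial without zeros is constant, so $g=\pm1$.

If $g(w)=f_1(-w)/f_2(w)$, write $g=\pm e^h$ with $h$ entire and $h(0)=0$. Lemma A.3 gives
$$\operatorname{Re}h(w)\le\Phi(-y)-\Phi(y)+C\log\langle w\rangle+C.$$
Since $\operatorname{Re}h(-w)=-\operatorname{Re}h(w)$, it follows that
$$|\operatorname{Re}h(w)-\Phi(-y)+\Phi(y)|\le C\log\langle w\rangle+C.$$
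As $\Phi$ grows polynomially, $h$ is a polynomial. For fixed $y$, the polynomial $\xi\mapsto\operatorname{Re}h(y+i\xi)$ grows at most logarithmically, so it is constant. By the Cauchy–Riemann equations each $\partial h/\partial w_j$ is then real-valued, hence constant. Thus $h(w)=-b\cdot w$ with $b\in\mathbb R^d$. ∎

**Lemma B.3.** *Let $\hat P$ be the characteristic function of $P$. There is a deterministic sequence $R_k\to\infty$ such that, almost surely, for every $\xi_0\in\mathbb Q^d$, the average of $F(i(\xi+\xi_0))F(-i\xi)$ over $|\xi|\le R_k$ converges to $\hat P(\xi_0)$.*

*Proof.* Put
$$\mathcal C(\xi,\xi')=\mathbb EF(i\xi)F(i\xi')=\hat P(\xi+\xi')-\hat P(\xi)\hat P(\xi').$$
By the Riemann–Lebesgue lemma, the mean of the average over $|\xi|\le R$ tends to $\hat P(\xi_0)$. By Wick's formula, its variance is the average over $|\xi|,|\xi'|\le R$ of
$$\mathcal C(\xi+\xi_0,-\xi'-\xi_0)\,\mathcal C(-\xi,\xi')+\mathcal C(\xi+\xi_0,\xi')\,\mathcal C(-\xi,-\xi'-\xi_0).$$
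Rescale $\xi$ and $\xi'$ by $R$. The integrand is bounded and tends to zero almost everywhere, so the variance tends to zero. A diagonal subsequence completes the proof. ∎

*Proof of Theorem 3.1.* Each $G(K_a)$ is $\Gamma$-invariant, which gives one implication.

For the other, polynomials are dense in $L^2(P)$, so $F$ and $Z$ generate the same $\sigma$-field up to null sets. We regard $F$ as a random element of the Polish space of entire functions. The group $\Gamma$ acts on this space by $f\mapsto-f$ and, in the centrally symmetric case, by $f(w)\mapsto e^{x_0\cdot w}f(-w)$. It is enough to consider a bounded Borel function $\psi(F)$. After averaging over $\Gamma$, we may assume that $\psi$ is exactly invariant.

Let $\mathcal G=\sigma(G(K_a):a\ge1)$, and let $\tilde F$ be a conditionally independent copy of $F$ given $\mathcal G$. Then $\tilde F$ has the same law as $F$, and the two give the same values in (3.2) for all $a$.

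Since $\mathbb E|F(i\xi)|^2\le1$, Lemma B.1 applies almost surely to $|F(i\xi)|^2-|\tilde F(i\xi)|^2$. By the identity theorem,
$$F(w)F(-w)=\tilde F(w)\tilde F(-w)\qquad(w\in\mathbb C^d).$$
By Lemmas A.2 and B.2, either $\tilde F=\pm F$, or $\tilde F(w)=\pm e^{b\cdot w}F(-w)$ for some possibly random $b\in\mathbb R^d$.

In the second case,
$$\tilde F(i(\xi+\xi_0))\tilde F(-i\xi)=e^{ib\cdot\xi_0}\,\overline{F(i(\xi+\xi_0))F(-i\xi)}.$$
Applying Lemma B.3 to both functions gives $\hat P(\xi_0)=e^{ib\cdot\xi_0}\overline{\hat P(\xi_0)}$ for all rational $\xi_0$. Hence $P$ is centrally symmetric and $b=x_0$.

In either case $\tilde F\in\Gamma F$ almost surely. Therefore
$$2\,\mathbb E\operatorname{Var}(\psi(F)\mid\mathcal G)=\mathbb E(\psi(F)-\psi(\tilde F))^2=0,$$
and $\psi(F)$ is almost surely equal to a $\mathcal G$-measurable variable. ∎

*Proof of Corollary 3.1.* Let $\psi$ be invariant and square integrable. By Theorem 3.1 and martingale convergence, $\mathbb E[\psi\mid\mathbf G_r]\to\psi$ in $L^2$. Second-chaos variables have exponential tails [20], so polynomials are dense in $L^2$ of the law of $\mathbf G_r$. ∎

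## Appendix C. Proofs of Lemma 2.1, Theorem 4.1 and Corollary 4.1

*Proof of Lemma 2.1.* We have $G_N(K)=G_N(K^\circ)$. Under the null, the terms for distinct unordered pairs are uncorrelated, so $\mathbb EG_N(K)^2\le C\|K^\circ\|_{HS}^2$ for any square-integrable symmetric $K$. For a unit vector $\phi\in\mathcal H$, the law of large numbers gives $G_N(\phi\otimes\phi)=Z_N(\phi)^2-1+o_P(1)$.

Let $\bar h=\rho h_1+(1-\rho)h_2$, and let $Z_N^+(\bar h)$ be $N^{-1/2}$ times the sum of $\bar h$ over the pooled sample. By local asymptotic normality, the log-likelihood ratio equals
$$Z_N(\theta)-\tfrac12\|\theta\|^2+Z_N^+(\bar h)-\tfrac12\|\bar h\|^2+o_P(1).$$
The variable $Z_N^+(\bar h)$ is uncorrelated with the process $Z_N$. Spectral truncation and the central limit theorem give joint convergence of the $G_N(K_a)$ and the log-likelihood ratio, with the limit of $Z_N^+(\bar h)$ independent of $Z$. Le Cam's third lemma gives (a).

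For (b), let $\phi_N$ be the tests and let $(e_j)$ be an orthonormal basis of $\mathcal H$. By tightness, $(\phi_N,Z_N(e_1),Z_N(e_2),\dots)$ converges along a subsequence to some $(\phi,Z(e_1),Z(e_2),\dots)$. Since $\mathbb EZ_N(f)^2=\|f\|^2$ on $\mathcal H$, the pair $(\phi_N,Z_N(\theta))$ converges along this subsequence for every $\theta$. For balanced alternatives $\bar h=0$, so the third lemma shows that the power tends to $\mathbb E[\phi L_\theta]$. Take $\psi=\mathbb E[\phi\mid Z]$. ∎

*Proof of Theorem 4.1.* By Lemma 2.1(b), $\beta(\theta)=\mathbb E_\theta\psi(Z)$ for some test $\psi$. For $g\in\Gamma$ we have $\mathbb E_\theta\psi(gZ)=\mathbb E_{g\theta}\psi(Z)$. This identity, which holds for any test, proves the converse statement. It also shows that the invariant test $\bar\psi=|\Gamma|^{-1}\sum_g\psi(gZ)$ has power $\bar\beta$.

By Corollary 3.1, some polynomial in some $\mathbf G_r$ is within $\delta$ of $\bar\psi$ in $L^2$. Truncate it to $[0,1]$, multiply by $\alpha/(\alpha+\delta)$, and call the result $\Psi$. Then $\mathbb E\Psi\le\alpha$ and $\|\Psi-\bar\psi\|_2\le\delta+\delta/\alpha$. Finally, for any two tests,
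$$|\mathbb E_\theta\psi_1-\mathbb E_\theta\psi_2|\le\|L_\theta\|_2\|\psi_1-\psi_2\|_2=e^{\|\theta\|^2/2}\|\psi_1-\psi_2\|_2. \tag{C.1}$$
Taking $\delta$ small completes the proof. ∎

*Proof of Corollary 4.1.* The mixture $\frac12(\mathbb P_\theta+\mathbb P_{-\theta})$ has likelihood ratio $e^{-\|\theta\|^2/2}\cosh Z(\theta)$. By the Neyman–Pearson lemma, the almost surely unique best level $\alpha$ test against it is
$$\mathbf 1\{|Z(\theta)|>\|\theta\|z_{\alpha/2}\}. \tag{C.2}$$
Its power is $\pi_\alpha(\|\theta\|)$. With Lemma 2.1, this gives both upper bounds. The test (C.2) is $\Gamma$-invariant, and it is the limit of the score test based on $Z_N(\theta)$. Apply Theorem 4.1 to that sequence of tests. ∎

## Appendix D. Proof of Theorem 5.1

Here and in Appendix E we use the Carbery–Wright inequality [8]. If $T$ is a nonconstant polynomial of degree at most $k$ in Gaussian variables, then
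$$\sup_q\mathbb P\big(|T-q|\le s\sqrt{\operatorname{Var}T}\big)\le C_ks^{1/k}\qquad(s>0). \tag{D.1}$$
The constant does not depend on the number of variables. By $L^2$ approximation, (D.1) therefore holds for sums of Wiener–Itô integrals of order at most $k$.

(a) By [9, Theorem 4.1], for any finite family of bounded characteristic kernels, the conditional law of the $G^*(K)$ converges weakly to the law of the $G(K)$, almost surely under the null. Apply this to $K_1,\dots,K_r$ and $H+K_1$. By linearity, $(\mathbf G_r^*,G^*(H))$ converges in the same sense to $(\mathbf G_r,G(H))$.

These are second-chaos variables with bounded variances. By hypercontractivity [20], all their mixed moments converge as well. Hence, writing $\mathbf v=\mathbf v(\mathbf G_r)$, almost surely
$$\hat{\boldsymbol\eta}\to\boldsymbol\eta=(\mathbb E\mathbf v\mathbf v^\top+\lambda I)^{-1}\mathbb E[\mathbf vG(H)].$$

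The operator $K_1^\circ$ is positive and injective on $\mathcal H$, because $K_1$ has a positive spectral density. Therefore $\mathbb E[G(K_1)G(H)]=2\operatorname{tr}(K_1^\circ H^\circ)>0$, and $\boldsymbol\eta\ne0$. For $T=\boldsymbol\eta^\top\mathbf v$ we obtain
$$\mathbb E[TG(H)]=\boldsymbol\eta^\top(\mathbb E\mathbf v\mathbf v^\top+\lambda I)\boldsymbol\eta>0.$$
Since $\mathbb EG(H)=0$, the variable $T$ is nonconstant. By (D.1) it has no atoms.

The $(1-\alpha)$-quantiles of $T$ thus form a compact interval to which the law of $T$ gives no mass. The distance from $\hat q$ to this interval tends to zero. By contiguity, this convergence and that of $\hat{\boldsymbol\eta}$ hold in probability under local alternatives. By Lemma 2.1(a), the limiting power is $\beta_{r,D,\lambda}(\theta)=\mathbb P_\theta(T>q)$ for any such quantile $q$. At $\theta=0$ this equals $\alpha$.

(b) As $\lambda\downarrow0$, $T$ converges in $L^2$ to the projection of $G(H)$ onto the polynomials of degree at most $D$ in $\mathbf G_r$. By Corollary 3.1, $T\to G(H)$ in $L^2$ in the stated iterated limit.

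Along any sequence with $T\to G(H)$ in $L^2$, the quantiles $q$ are bounded. Since $G(H)$ has no atoms, every limit point $q'$ satisfies $\mathbb P(G(H)>q')=\alpha$, and all such $q'$ define the same event up to a null set. So $\mathbf 1\{T>q\}$ converges in $L^2$ to the limiting test with kernel $H$. Now apply (C.1). ∎

## Appendix E. Proof of Theorem 6.1

*Step 1: translation-invariant kernels in the Hermite basis.* Let $\mathsf h_{\mathbf i}$ be the orthonormal product Hermite polynomials. Their generating function gives
$$\mathsf h_{\mathbf l}\Big(\frac{x-x'}{\sqrt2}\Big)=\sum_{\mathbf i+\mathbf j=\mathbf l}(-1)^{|\mathbf j|}c_{\mathbf i\mathbf j}\,\mathsf h_{\mathbf i}(x)\mathsf h_{\mathbf j}(x'),\qquad c_{\mathbf i\mathbf j}^2=\prod_{s=1}^d\binom{i_s+j_s}{i_s}2^{-i_s-j_s}.$$
Centering removes the terms with $\mathbf i=0$ or $\mathbf j=0$. For even $|\mathbf l|\ge2$, what remains has squared norm $1-2^{1-|\mathbf l|}\ge1/2$. Let $E_{\mathbf l}$ be its normalization. The $E_{\mathbf l}$ are orthonormal, and their closed span $\mathcal V$ contains $K^\circ$ for every bounded symmetric translation-invariant $K$.

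For $\mathbf i\ne0$, the function $E_{\mathbf l}\mathsf h_{\mathbf i}$ is either zero or a multiple of $\mathsf h_{\mathbf l-\mathbf i}$, with squared coefficient at most $2c_{\mathbf i,\mathbf l-\mathbf i}^2$. Write $\theta=\theta_k$. Since $\binom lk2^{-l}\le l^{-1/2}$ for $l\ge k$, we obtain
$$\|A\theta\|\le\delta:=\sqrt2\,t\,k^{-1/4}\qquad\text{for all }A\in\mathcal V\text{ with }\|A\|_{HS}=1. \tag{E.1}$$

Moreover, each $E_{\mathbf l}^2$ is diagonal in the Hermite basis, and $\sum_{\mathbf j}c_{\mathbf i\mathbf j}^2=2^d$. Hence, for $f\in\mathcal H$, the map $A\mapsto Af$ on $\mathcal V$ has squared Hilbert–Schmidt norm at most $2^{d+1}\|f\|^2$. For any orthonormal family $(A_a)$ in $\mathcal V$, therefore,
$$\sum_aA_a^2\preceq2^{d+1}I. \tag{E.2}$$

*Step 2: effect of the shift.* The law of $T$ under $\mathbb P_\theta$ is the null law of the variable $T'$ obtained by replacing each $I_2(A)$ with $I_2(A)+2Z(A\theta)+\langle\theta,A\theta\rangle$. We show that, after rescaling $T$,
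$$\operatorname{Var}T\ge2,\qquad\mathbb E|T'-T|\le Ck^{-1/8}. \tag{E.3}$$
In the linear case we may take $T=I_2(A)$ with $\|A\|_{HS}=1$, and (E.3) follows from (E.1).

In the quadratic case, diagonalize and rescale so that $T=\sum_aw_aI_2(A_a)^2$, with $(A_a)$ orthonormal in $\mathcal V$, $w_a\ge0$ and $\sum_aw_a^2=1$. Put $S=\sum_aw_aA_a^2$. The product formula [20] gives
$$T-\mathbb ET=I_4\Big(\sum_aw_aA_a\otimes A_a\Big)+4I_2(S).$$
Consequently
$$\operatorname{Var}T=8+16\sum_{a,b}w_aw_b\operatorname{tr}(A_aA_bA_aA_b)+32\sum_{a,b}w_aw_b\operatorname{tr}(A_a^2A_b^2)\ge8,$$
because $|\operatorname{tr}(ABAB)|\le\operatorname{tr}(A^2B^2)$ for self-adjoint $A$ and $B$.

By Cauchy–Schwarz, (E.1) and (E.2),
$$\langle\theta,S\theta\rangle\le\Big(\sum_a\|A_a\theta\|^4\Big)^{1/2}\le C\delta,\qquad\|S\theta\|^2\le2^{d+1}\langle\theta,S\theta\rangle\le C\delta.$$
Let $\mu_a=\langle\theta,A_a\theta\rangle$, so that $|\mu_a|\le t\|A_a\theta\|$. A second use of the product formula gives
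$$T'-T=4I_3\Big(\sum_aw_aA_a\otimes A_a\theta\Big)+8Z(S\theta)+2I_2\Big(\sum_aw_a\mu_aA_a\Big)+\sum_aw_a\big(2Z(A_a\theta)+\mu_a\big)^2.$$
The $L^1$ norms of the four terms are at most $4\sqrt6\,\delta$, $8\|S\theta\|$, $2\sqrt2\,t\delta$ and $(4+t^2)\langle\theta,S\theta\rangle$, respectively. This proves (E.3).

*Step 3: conclusion.* By Markov's inequality, (D.1) and (E.3), for every $q$ and every $s\in(0,1]$,
$$|\mathbb P(T'>q)-\mathbb P(T>q)|\le Ck^{-1/8}/s+Cs^{1/4}.$$
Take $s=k^{-1/10}$. ∎

## Appendix F. Proofs from Section 7

*Proof of Proposition 7.1.* For isotropic kernels, $\mathbf G_r$ is invariant under the orthogonal group. The power is therefore the same at $\theta(x)=t\,v\cdot x$ for every unit vector $v$, and it equals the power against the uniform mixture over $v$. The likelihood ratio of this mixture is increasing in $\sum_jZ(x_j)^2$, so the $\chi^2_d$ test is most powerful against it. That test is even in $Z$ and differs from the unique optimal test (C.2), which gives the strict inequality. ∎

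*Proof of Proposition 7.2.* We use zero flipping [1], and show that flipping one real zero is nonsingular for the relevant Gaussian measures.

*Step 1: reduction.* By Bochner's theorem and (3.2), all the tests in question are measurable with respect to the $\sigma$-field $\mathcal A$ generated by the function $F(w)F(-w)$. By the Neyman–Pearson lemma, a most powerful $\mathcal A$-measurable level $\alpha$ test at $\theta$ exists. It is even in $Z$, so its power is at most $\pi_\alpha(\|\theta\|)$.

Suppose equality holds. Then the test is almost surely (C.2), which here reads $\mathbf 1\{|F''(0)|>q\}$ for some $q>0$. So there is a Borel set $\Omega$ of entire functions, with $\mathbb P(F\in\Omega)=1$, on which $\mathbf 1\{|f''(0)|>q\}$ is determined by the function $f(w)f(-w)$.

*Step 2: the flip.* The Cameron–Martin space of $F$ consists of the functions $f_h(w)=\int e^{wx}h\,dP$ for $h\in\mathcal H$, with norm $\|h\|$. We identify it with $\mathcal H$. For real $s\ne0$, let $\mathcal H_s=\{f_h:f_h(s)=0\}$. For entire $f$ with $f(s)=0$, define
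$$(\mathcal T_sf)(w)=\frac{w+s}{w-s}f(w)=f(w)+2s\frac{f(w)}{w-s}.$$
This operation preserves $f(w)f(-w)$.

For $f_h\in\mathcal H_s$, integration by parts gives $f_h(w)/(w-s)=f_{\mathcal Jh}(w)$, where
$$\mathcal Jh(x)=\frac1{p(x)}\int_x^\infty e^{s(u-x)}h(u)p(u)\,du=-\frac1{p(x)}\int_{-\infty}^xe^{s(u-x)}h(u)p(u)\,du.$$
Use the first expression for $x\ge0$ and the second for $x<0$. Then
$$\|\mathcal J\|_{HS}^2\le2\int_0^\infty\frac1{p(x)}\int_x^\infty e^{2|s|(u-x)}p(u)\,du\,dx\le C_s\int_0^\infty\langle x\rangle^{-3}dx<\infty.$$
Also $\mathcal Jh$ has mean zero, because $f_h(0)=0$. Thus $\mathcal T_s$ maps $\mathcal H_s$ onto $\mathcal H_{-s}$, has inverse $\mathcal T_{-s}$, and differs from the inclusion $\mathcal H_s\subset\mathcal H$ by a Hilbert–Schmidt operator.

Let $f_*(w)=\int xe^{wx}dP$, which has no real zero other than $0$. Define $\Pi_sf=f-\{f(s)/f_*(s)\}f_*$. The operators $\mathcal T_s\Pi_s$ and $\Pi_{-s}$ both map $\mathcal H$ onto $\mathcal H_{-s}$, and their difference is Hilbert–Schmidt. The covariance operators of $\mathcal T_s\Pi_sF$ and $\Pi_{-s}F$, relative to $\mathcal H$, are therefore invertible on $\mathcal H_{-s}$ and differ by a Hilbert–Schmidt operator. By the Feldman–Hájek theorem [5, Section 6.4], these two centered Gaussian elements have equivalent laws.

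*Step 3: contradiction.* By the Cameron–Martin and Fubini theorems, almost surely $F+cf_*\in\Omega$ for Lebesgue-almost every real $c$. On each open half-line, $s\mapsto-F(s)/f_*(s)$ is almost surely a nonconstant analytic function, so it pulls null sets back to null sets. By Fubini's theorem, $\mathbb P(\Pi_sF\in\Omega)=1$ for almost every $s$.

Choose $s$ such that this holds for both $s$ and $-s$, and put $f=\Pi_sF$. By Step 2, both $f$ and $\mathcal T_sf$ lie in $\Omega$ almost surely. Since $f(0)=0$,
$$(\mathcal T_sf)''(0)=-f''(0)-4f'(0)/s.$$
The functions $1,x,x^2,e^{sx}$ are linearly independent, so $(f'(0),f''(0))$ is a nondegenerate Gaussian vector. With positive probability, exactly one of $|f''(0)|$ and $|(\mathcal T_sf)''(0)|$ exceeds $q$. This contradicts the defining property of $\Omega$. ∎
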